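\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{[\![#1]\!]}

\title{\bf A General Maximum Principle for Monotone Fully Coupled FBSDEs Driven by Sub-diffusion with Controlled Diffusion Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
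We prove a maximum principle of Peng's type for strongly monotone, fully coupled forward-backward stochastic differential equations driven by sub-diffusion. The control domain need not be convex, and the diffusion term may depend on the control and nonlinearly on $z$. The coefficients are only $C^1$, the subordinator is strictly increasing but may be driftless, and state constraints in expectation are allowed. We require either an infinite L\'evy measure or a structural condition on the diffusion term which is automatic for one-dimensional noise. The role of the second-order adjoint process is played by any element of a second-order superjet. This set can be empty in general. For data with bounded continuous second derivatives, it contains an explicit second-order adjoint process if the dynamics are affine, or affine in $z$ with small $\sigma_z$, or satisfy a moment bound. For an infinite L\'evy measure we also show that a locally optimal control minimizes a conditional Lagrangian globally, which is false for Brownian motion. A cash management problem illustrates the results.

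\section{Introduction}

When the diffusion term of a controlled system contains the control and the control domain is not convex, an optimal control need not minimize the Hamiltonian. Peng \cite{Peng1990} found the correct necessary condition, which has an additional quadratic term given by a second-order adjoint process.

For fully coupled {\it forward-backward stochastic differential equations} (FBSDEs) driven by Brownian motion, Hu and Peng \cite{HP1995} and Peng and Wu \cite{PW1999} proved well-posedness under monotonicity conditions. In this framework, Wu \cite{Wu1998} treated convex control domains, and Shi and Wu \cite{SW2006} treated uncontrolled diffusion terms. Yong \cite{Yong2010} removed both restrictions at the price of unknown parameters in the optimality condition. Hu \cite{Hu2017} discovered that a spike variation shifts $z$ by an amount of order one, and Hu, Ji and Xue \cite{HJX2018} determined this shift for coupled systems by an algebraic equation. Their principle requires a scalar backward component, $C^2$ coefficients, weak coupling, and either a bounded adjoint integrand or a diffusion term linear in $z$. In \cite{HJXnote}, weak coupling is replaced by hypotheses on $L^p$-solvability for $2\leqslant p\leqslant8$ and on the first-order adjoint equation.

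A sub-diffusion is a Brownian motion run with the inverse of an independent subordinator, with drift $\kappa$ and L\'evy measure $\nu$. For $\kappa>0$, Zhang and Chen studied the control of forward equations \cite{ZC1}, the solvability of coupled FBSDEs \cite{ZC2}, and their control on convex domains \cite{ZC3}. Recently they obtained Peng's principle for forward equations with $\kappa\geqslant0$ \cite{ZC4}, and well-posedness for mean-field FBSDEs with $\kappa>0$ \cite{ZC5}. Our starting point is the work of Hao, Shi and Zhang \cite{HSZ}. They consider scalar monotone FBSDEs with $\kappa>0$ on a non-convex control domain, with and without state constraints. Their diffusion term is independent of the control, and they leave the controlled case open.

This paper treats the controlled case, under strong monotonicity and with $C^1$ coefficients. The forward and backward states have the same, arbitrary, dimension, $\kappa=0$ is allowed, and all running coefficients may depend on $z$ while the sub-diffusion is active. We prove the following.
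\begin{itemize}
\item The first-order principle holds while the sub-diffusion is inactive, and at all times if the diffusion term is uncontrolled. This extends the two maximum principles of \cite{HSZ}, in the sense of Remark \ref{rem}.
\item While the sub-diffusion is active, an inequality of Peng's type holds for every matrix in the second-order superjet of an excess function, also under state constraints (Theorems \ref{main} and \ref{constr}). Here we assume that $\nu$ is infinite, or that the noise is one-dimensional, or more generally Assumption \ref{A2}. No smallness and no moments above the second are required. The superjet can be empty. Proposition \ref{second} gives three conditions, each of which places an explicit second-order adjoint process in it.
\item If $\nu$ is infinite, a locally optimal control minimizes a conditional Lagrangian among all controls (Theorem \ref{global}). This fails for Brownian motion.
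\end{itemize}
To our knowledge, the second statement is new even for Brownian motion. Since we assume monotonicity, it does not contain the results of \cite{HJX2018} or \cite{ZC4}.

Two arguments replace the usual second-order expansion. First, we change the control only on a rare event, manufactured in a very short time from the subordinator or from the Brownian motion. This linearizes the effect of the change on the past, which is present because of the coupling. Second, when a spike ends at a time where no quadratic bound is known, we follow the perturbation until such a bound holds again. The waiting intervals are disjoint, so square integrability suffices.

Several ingredients are borrowed. The shift of $z$ comes from \cite{Hu2017,HJX2018}. The splitting into active and inactive times and the passage to operational time come from \cite{ZC4}. Superjets are a familiar link between adjoint processes and value functions \cite[Chapter 5]{YZ1999}, and we use decoupling fields as in \cite{MWZZ}. Convexification by randomization is a classical idea, in the spirit of Lyapunov's convexity theorem.

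Section 2 sets up the problem. Section 3 proves the maximum principle, and Section 4 adds state constraints. Section 5 treats a cash management model, and Section 6 lists what remains open.

\section{Problem statement and preliminaries}

\subsection{Properties of sub-diffusion}

Let $B$ be a $d$-dimensional Brownian motion and $S$ an independent subordinator with drift $\kappa\geqslant0$ and L\'evy measure $\nu$. We assume that $\kappa>0$ or $\nu$ is infinite, so that $S$ is strictly increasing. Fix $0\leqslant a<T$ and put
\[
L_t:=\inf\{r>0:S_r>t\},\qquad \ell_t:=L_{(t-a)^+},\qquad M_t:=B_{\ell_t}.
\]
Let $\{\F_t\}$ be the usual augmentation of the filtration of $M$. Then $M$ is a continuous square-integrable martingale with $\langle M^i,M^j\rangle=\delta_{ij}\ell$, and it remains one if $\sigma(S)$ is added to $\F_0$. Define the {\it active set}, a combined clock, and the passage times by
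\[
\A:=\{(t,\omega):t>0,\ \ell_s<\ell_t\text{ for all }s<t\},\qquad dA_t:=1_{\A^c}\,dt+d\ell_t,\qquad \tau_r:=(a+S_r)\wedge T,
\]
with $A_0=0$. We write $\E_r:=\E[\,\cdot\,|\F_{\tau_r}]$. Part i) below is also in \cite[Section 2]{ZC4}.

\begin{mylem}\label{clock}
i) The set $\A$ is predictable and carries $d\ell$, and $1_\A dt=\kappa\,d\ell$. Each $\tau_r$ is a stopping time, $\{\tau_r<T\}=\{r<\ell_T\}$, and $\int_0^T\varphi\,d\ell=\int_0^{\ell_T}\varphi(\tau_r)\,dr$ for $\varphi\geqslant0$.

ii) $\F_0$ is trivial, and the increments of $(B,S)$ after $r$ are independent of $\F_{\tau_r}$. For every constant $C$, the variable $\E_r\exp(C(A_T-A_{\tau_r}))$ is bounded.
\end{mylem}
\begin{proof}
We have $\{\ell_t>r\}=\{a+S_r<t\}$ and $\A=\bigcap_i\{\ell_t>\ell_{(t-1/i)^+}\}$. The complement of $\A$ consists of $[0,a]$ and the intervals $(a+S_{r-},a+S_r]$, on which $\ell$ is constant. Up to time $a+S_r$ their total length is $a+S_r-\kappa r$. This gives i).

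Let $\{\mathcal H_r\}$ be the augmented filtration of the L\'evy process $(B,S)$. Each $\ell_t$ is an $\mathcal H$-stopping time, and $\F_t\subset\mathcal H_{\ell_t}$. An event of $\F_{a+S_r}$ is the union, over rational $t$, of its intersections with $\{a+S_r<t\}\cap\{\ell_t\leqslant r+\eta\}$. It therefore lies in $\mathcal H_{r+\eta}$ for every $\eta>0$. Hence $\F_{a+S_r}=\mathcal H_r$, the reverse inclusion being clear. This gives the first two claims in ii). The last follows from $\PP(L_T>s)\leqslant e^{\lambda T}\E e^{-\lambda S_s}$, applied to the shifted subordinator, because the Laplace exponent of $S$ is unbounded.
\end{proof}

We often use that $A_{\tau_{r+\varepsilon}}-A_{\tau_r}$ is at most $T+\varepsilon$ and tends to $0$ as $\varepsilon\downarrow0$. Let $\mu$ be the finite measure $dr\otimes d\PP$ on $\{r<\ell_T\}$. By Lemma \ref{clock}, the map $r\mapsto\tau_r$ carries $\mu$ to $d\ell\otimes d\PP$. We write $\|\cdot\|_2$ for the norm of $L^2(\PP)$ or of $L^2(dA\otimes d\PP)$.

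\subsection{Solvability and stability of FBSDEs driven by sub-diffusion}

Write $\theta=(x,y,z)\in\R^n\times\R^n\times\R^{n\times d}$. Fix either $\vartheta\equiv1$ or $\vartheta=1_{\A^c}$, and set
\[
\Pi_t\theta:=(\vartheta_tx,\ \vartheta_ty,\ 1_\A(t)z).
\]
The second choice serves for equations with $\kappa=0$ and no $d\ell$-drift. For stopping times $\tau\leqslant\tau'\leqslant T$ and $F=(-f,b,\sigma)$, consider
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dx(t)&=b(t,\Theta(t))\,dA_t+\sigma(t,\Theta(t))\,dM_t,\\
-dy(t)&=f(t,\Theta(t))\,dA_t-z(t)\,dM_t-dN_t,\\
x(\tau)&=\xi\in L^2(\F_\tau),\qquad y(\tau')=\phi(x(\tau')).
\end{aligned}\right.
\end{equation}
A solution $\Theta=(x,y,z)$ has $x$ continuous and adapted, $y$ c\`adl\`ag and adapted, and $z$ predictable and zero off $\A$. The process $N$ is a square-integrable martingale orthogonal to $M$. We require the random variable
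\[
\|\Theta\|_{\tau,\tau'}^2:=\sup_{[\tau,\tau']}(|x|^2+|y|^2)+\int_\tau^{\tau'}|\Pi\Theta|^2dA
\]
to be integrable. Inside coefficients we do not distinguish $y(t)$ from $y(t-)$.

We call $(F,\phi)$ a {\it monotone pair} if $F$ is predictable, $F(t,\theta)=\Pi_tF(t,\Pi_t\theta)$, $\phi$ is $\F_{\tau'}$-measurable, both are uniformly Lipschitz and square integrable at the origin, and for some $c>0$,
\begin{equation}\label{mono}
\ip{F(t,\theta)-F(t,\theta')}{\theta-\theta'}\leqslant-c|\Pi_t(\theta-\theta')|^2,\qquad \ip{\phi(x)-\phi(x')}{x-x'}\geqslant0.
\end{equation}
We say that $\hat\Theta$ solves \eqref{fbsde} with {\it defects} $(e_1,e_2,e_3)$ if it is a solution for $F+e_1+e_2$ and $\phi+e_3$, with some initial value. Here $e_1=\Pi e_1$, $e_2=\Pi e_2$, and the third component of $e_2$ is zero. The next lemma adapts the continuation method of \cite{HP1995,PW1999,ZC2}.

\begin{mylem}\label{stab}
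For a monotone pair, \eqref{fbsde} has a unique solution $\Theta$. If $\hat\Theta$ solves it with defects, then
\begin{equation}\label{est}
\E\big[\|\hat\Theta-\Theta\|_{\tau,\tau'}^2\big|\F_\tau\big]\leqslant C\,\E\Big[|\hat x(\tau)-\xi|^2+\int_\tau^{\tau'}|e_1|^2dA+\Big(\int_\tau^{\tau'}|e_2|dA\Big)^2+|e_3|^2\Big|\F_\tau\Big],
\end{equation}
where $C$ depends only on $c$ and the Lipschitz constants. If the defects vanish, then $\ip{\hat x(\tau)-x(\tau)}{\hat y(\tau)-y(\tau)}\geqslant0$.
\end{mylem}
\begin{proof}
Let $\bar\Theta=\hat\Theta-\Theta$ and $I=\E[\int|\Pi\bar\Theta|^2dA|\F_\tau]$, and let $D$ be the conditional expectation on the right of \eqref{est}. Since $F=\Pi F$, the terms containing $F(\hat\Theta)-F(\Theta)$ in the drifts of $|\bar x|^2$ and $|\bar y|^2$ are bounded by $C(|\Pi\bar\Theta|^2+|e_1|^2)$. It\^o's formula and the Burkholder--Davis--Gundy and Young inequalities, applied first to $\bar x$ and then to $\bar y$, bound the left side of \eqref{est} by $C(I+D)$. Moreover,
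\[
d\ip{\bar x}{\bar y}=\ip{\bar\Theta}{F(\hat\Theta)-F(\Theta)+e_1+e_2}\,dA+d(\text{martingale}).
\]
With \eqref{mono} this gives the last assertion, and also $cI\leqslant CD^{1/2}(I+D)^{1/2}$. Hence \eqref{est} and uniqueness hold.

For existence, first take $F=-\Pi\theta+(e^1,e^2,e^3)$ and $\phi=x+e_3$ with square-integrable inputs. With $d\tilde A=\vartheta\,dA$, put
\[
\tilde y(t):=\E\Big[e^{\tilde A_t-\tilde A_{\tau'}}e_3-\int_t^{\tau'}e^{\tilde A_t-\tilde A_s}(e^1-e^2)\,d\tilde A_s\Big|\F_t\Big].
\]
The Cauchy--Schwarz and Doob inequalities give $\sup|\tilde y|\in L^2$. It\^o's formula and localization show that $\E\int|\tilde y|^2d\tilde A<\infty$ and that the martingale part of $\tilde y$ is square integrable. Write its Kunita--Watanabe decomposition as $\int(2z-e^3)dM+N$. Solve the linear equation $dx=(e^2-\tilde y-x)d\tilde A+(e^3-z)dM$ and put $y=x+\tilde y$. This solves \eqref{fbsde}, and It\^o's formula for $|x|^2$ gives the required integrability.

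Now let $(F^s,\phi^s)=s(F,\phi)+(1-s)(-\Pi,\mathrm{id})$. Estimate \eqref{est} is uniform in $s\in[0,1]$. Suppose the equation with parameter $s$ is solvable for all inputs $e_1,e_3$. Send $\Theta$ to its solution with inputs $e_1+\delta(F+\Pi)(\Theta)$ and $e_3+\delta(\phi-\mathrm{id})(x(\tau'))$. This map is a contraction for $\delta\leqslant\delta_0$, with $\delta_0$ independent of $s$, and its fixed point solves the equation with parameter $s+\delta$. Finitely many steps reach $s=1$.
\end{proof}

In particular, a solution restarted from its own value at a stopping time is unchanged (the {\it flow property}). Also, solutions whose data agree on an event of $\F_\tau$ agree on that event ({\it locality}).

\subsection{The stochastic optimal control problem}

Let $U$ be a nonempty Borel subset of a Euclidean space. The state $\Theta^v$ and the cost are given by
\begin{equation}\label{state}
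\left\{\begin{aligned}
dx^v(t)&=b(t,\Theta^v(t),v(t))\,dA_t+\sigma(t,\Theta^v(t),v(t))\,dM_t,\\
-dy^v(t)&=f(t,\Theta^v(t),v(t))\,dA_t-z^v(t)\,dM_t-dN^v_t,\\
x^v(0)&=x_0,\qquad y^v(T)=\phi(x^v(T)),
\end{aligned}\right.
\end{equation}
\[
J(v):=\E\Big[\int_0^Tg(t,\Theta^v(t),v(t))\,dA_t+h(x^v(T))\Big]+\gamma(y^v(0)).
\]
This covers drifts and running costs on both clocks. Indeed $b_1dt+b_2d\ell=b\,dA$, where $b=b_1$ off $\A$ and $b=\kappa b_1+b_2$ on $\A$. The vector-valued functions $G_1,G_0$ below describe the constraints of Section 4. They may be taken to be zero until then.

\begin{assumption}\label{A1}
i) $F=(-f,b,\sigma)$ and $g$ are predictable, continuous in $(\theta,v)$ and $C^1$ in $\theta$. They depend on $\theta$ only through $\Pi_t\theta$, and $F=\Pi F$. The map $\phi$ is $\F_T$-measurable and $C^1$, with $\phi(0)\in L^2$. The functions $h,\gamma,G_1,G_0$ are deterministic and $C^1$.

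ii) For a constant $C_0$ and a finite function $\Lambda(t,\omega,v)$, jointly predictable and Borel,
\begin{gather*}
|F_\theta|+|\phi_x|\leqslant C_0,\qquad |h_x|+|G_{1x}|\leqslant C_0(1+|x|),\\
1+|F(t,0,v)|^2+|g(t,0,v)|\leqslant\Lambda(t,v),\qquad |g_\theta(t,\theta,v)|^2\leqslant\Lambda(t,v)+C_0|\Pi_t\theta|^2.
\end{gather*}

iii) Condition \eqref{mono} holds for all $v\in U$, with the same $c$.
\end{assumption}

\begin{assumption}\label{A2}
Either (a) $\nu$ is infinite, or (b) the columns $2,\dots,d$ of $\sigma$ do not depend on the first column of $z$.
\end{assumption}

Condition (a) holds whenever $\kappa=0$. Condition (b) holds whenever $d=1$, as in \cite{HSZ}.

The set $\U$ of admissible controls consists of the predictable $U$-valued $v$ with $\E\int_0^T\Lambda(t,v)dA<\infty$. For these, \eqref{state} is uniquely solvable. Put
\begin{gather*}
\dd(v,v'):=\E\int_0^T1_{\{v\neq v'\}}\big(\Lambda(t,v)+\Lambda(t,v')\big)dA,\\
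\Psi(v):=\Big(\E\Big[\int_0^Tg(t,\Theta^v,v)dA+h(x^v(T))\Big],\ \E G_1(x^v(T)),\ y^v(0)\Big).
\end{gather*}
A control $u$ is {\it locally optimal} if it minimizes $J$ on some $\dd$-ball centered at $u$.

\begin{mylem}\label{metric}
Under Assumption \ref{A1}, $(\U,\dd)$ is a complete metric space. If $\dd(v_i,u)\to0$, then $\Lambda(\cdot,v_i)\to\Lambda(\cdot,u)$ in $L^1$, $\E\|\Theta^{v_i}-\Theta^u\|_{0,T}^2\to0$, and $\Psi(v_i)\to\Psi(u)$.
\end{mylem}
\begin{proof}
The triangle inequality holds for the integrands. A sequence with summable successive distances is a.e.\ eventually constant. By Fatou's lemma its limit is admissible and is its $\dd$-limit. The convergence of $\Lambda$ is immediate. The states converge by \eqref{est} with $e_1=F(\cdot,\Theta^u,u)-F(\cdot,\Theta^u,v_i)$. The growth bounds then give the convergence of $\Psi$.
\end{proof}

\begin{myrem}\label{rem}
The model of \cite{HSZ} corresponds to $n=d=1$, $\kappa>0$, $\vartheta\equiv1$ and $\Lambda=C(1+v^2)$, with two adjustments.

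First, their condition on $\sigma$ has $|x-x'|^2+|y-y'|^2$ on its right side, so without a $d\ell$-drift it fails at $z=z'$. Condition \eqref{mono} already follows from their condition on $(b,f)$ and the inequality $(\sigma(\theta)-\sigma(\theta'))(z-z')\leqslant-c|z-z'|^2$.

Second, we include the orthogonal martingale $N$, as is usual in general filtrations \cite{EH1997}. By uniqueness, any solution without $N$ coincides with ours. However, $N$ cannot be omitted in general when $\nu\ne0$. Indeed, suppose that
\[
dx=-y\,d(t+\ell)-z\,dM,\qquad -dy=x\,d(t+\ell)-z\,dM,\qquad y(T)=x(T)+1.
\]
Then $e^{-T-\ell_T}$ is a constant plus an integral against $M$. Conditioning on $S$ shows that $\ell_T$ is constant, which forces $\nu=0$. Zhang and Chen deal with this lack of martingale representation by revealing the whole clock at time $0$ (see \cite{ZC4,ZC5}). We keep the natural filtration, so that the state does not anticipate the clock.
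\end{myrem}

\section{Stochastic maximum principle with controlled diffusion term}

Assumption \ref{A1} is in force from now on. Fix $u\in\U$, with state $\Theta=(x,y,z)$, and a vector $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ of the same dimension as $\Psi$. For the unconstrained problem we will take $\alpha=(1,0,\gamma_y(y(0)))$.

\subsection{Adjoint equation, variational equation and excess function}

Define the Hamiltonian and its terminal counterpart by
\begin{align*}
H(t,\theta,v)&:=\ip{q(t)}{b(t,\theta,v)}-\ip{p(t)}{f(t,\theta,v)}+\ip{k(t)}{\sigma(t,\theta,v)}+\alpha_0g(t,\theta,v),\\
\Phi(x')&:=h^\alpha(x')-\ip{p(T)}{\phi(x')},\qquad h^\alpha:=\alpha_0h+\ip{\alpha_1}{G_1},
\end{align*}
where $\Xi=(p,q,k)$ solves the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp(t)&=-H_y(t)\,dA_t-H_z(t)\,dM_t,\\
-dq(t)&=H_x(t)\,dA_t-k(t)\,dM_t-d\tilde N_t,\\
p(0)&=-\alpha_2,\qquad q(T)=\Phi_x(x(T)).
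\end{aligned}\right.
\end{equation}
A derivative with the single argument $t$ is evaluated at $(t,\Theta(t),u(t))$. Differentiating \eqref{mono} shows that the equation for $(-p,q,k)$ is given by a monotone pair, so \eqref{adj} is uniquely solvable.

The {\it variational equation} is \eqref{fbsde} on $[\tau_r,T]$ for the linear monotone pair $(F_\theta(t),\phi_x(x(T)))$. Its solution is linear in the initial value $\xi\in\R^n$. We denote it by $\Theta_1\xi=(x_1\xi,y_1\xi,z_1\xi)$, and set $\Gamma_r:=y_1(\tau_r)$.

Introduce the remainders
\begin{align*}
R(t,\theta,v)&:=H(t,\theta,v)-H(t,\Theta(t),u(t))-\ip{H_\theta(t)}{\theta-\Theta(t)},\\
R_T(x')&:=\Phi(x')-\Phi(x(T))-\ip{q(T)}{x'-x(T)}.
\end{align*}
For $v\in\U$ and $\xi\in L^2(\F_{\tau_r})$, let $\Theta^{r,\xi,v}$ solve the state equation on $[\tau_r,T]$ with control $v$ and initial value $x(\tau_r)+\xi$. The centered decoupling field and the {\it excess function} are
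\[
Y_r^v(\xi):=y^{r,\xi,v}(\tau_r)-y(\tau_r),\qquad W_r^v(\xi):=\E_r\Big[\int_{\tau_r}^TR(t,\Theta^{r,\xi,v},v)\,dA+R_T(x^{r,\xi,v}(T))\Big].
\]
Note that $Y^u_r(0)=0$ and $W_r^u(0)=0$.

\begin{mylem}\label{dual}
For $v\in\U$ and $\Theta'=\Theta^{r,\xi,v}$,
\begin{align}
\ip{\alpha}{\Psi(v)-\Psi(u)}&=\E\Big[\int_0^TR(t,\Theta^v,v)\,dA+R_T(x^v(T))\Big],\label{dual1}\\
W_r^v(\xi)&=\E_r\Big[\alpha_0\int_{\tau_r}^T\big(g(t,\Theta',v)-g(t,\Theta,u)\big)dA+h^\alpha(x'(T))-h^\alpha(x(T))\Big]\notag\\
&\qquad-\ip{q(\tau_r)}{\xi}-\ip{p(\tau_r)}{Y_r^v(\xi)}.\label{dual2}
\end{align}
\end{mylem}
\begin{proof}
By It\^o's formula, the process $\ip{q}{x'-x}+\ip{p}{y'-y}$ has drift
\[
\big(\ip{\Xi}{F(t,\Theta',v)-F(t,\Theta,u)}-\ip{H_\theta(t)}{\Theta'-\Theta}\big)dA.
\]
Its local martingale part is a martingale by the Burkholder--Davis--Gundy inequality. Inserting the boundary values gives \eqref{dual2}. The same computation on $[0,T]$ gives \eqref{dual1}.
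\end{proof}

Given $v\in\U$, put
\[
w:=|\Pi\Xi|+|\Pi\Theta|+\Lambda(\cdot,u)^{1/2}+\Lambda(\cdot,v)^{1/2},\quad \bar w:=1+|x(T)|+|p(T)|,\quad c_r^2:=\E_r\Big[\bar w^2+\int_0^Tw^2dA\Big].
\]
Then $w,\bar w\in L^2$, and the family $\{c_r^2\}$ is uniformly integrable. For the control $v$, and also for $u$,
\begin{equation}\label{growth}
|R(t,\Theta,v)|\leqslant Cw^2,\quad |R_\theta(t,\theta,v)|\leqslant C(w+|\Pi(\theta-\Theta)|),\quad |\nabla R_T(x')|\leqslant C(\bar w+|x'-x(T)|).
\end{equation}

\begin{mylem}\label{fields}
i) $Y_r^v$ and $W_r^v$ have versions, continuous in $\xi\in\R^n$ and jointly measurable in $(r,\omega,\xi)$, into which any $\xi\in L^2(\F_{\tau_r})$ may be substituted. For each $r$, almost surely, $Y_r^v$ is monotone and $C$-Lipschitz, and
\begin{equation}\label{Wlip}
|Y_r^v(0)|^2+|W_r^v(0)|\leqslant Cc_r^2,\qquad |W_r^v(\xi)-W_r^v(\xi')|\leqslant C(c_r+|\xi|+|\xi'|)|\xi-\xi'|.
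\end{equation}

ii) Let the random vectors $\xi_\eta$ be dominated by one square-integrable variable. As $\eta\downarrow0$, $(Y^v_{r+\eta}-Y^v_r)(\xi_\eta)\to0$ in $L^2$ and $(W^v_{r+\eta}-W^v_r)(\xi_\eta)\to0$ in $L^1$.

iii) There are random variables $\epsilon_r(\delta)$, decreasing a.s.\ to $0$ as $\delta\downarrow0$, such that
\begin{equation}\label{diff}
\E_r\|\Theta^{r,\xi,u}-\Theta-\Theta_1\xi\|^2_{\tau_r,T}\leqslant\epsilon_r(\delta)|\xi|^2\qquad\text{for }|\xi|\leqslant\delta.
\end{equation}
In particular, $Y^u_r$ is a.s.\ differentiable at $0$, and its derivative $\Gamma_r$ is bounded and monotone.
\end{mylem}
\begin{proof}
For fixed arguments, the inequalities in i) follow from Lemma \ref{stab}, \eqref{growth} and the Cauchy--Schwarz inequality. Extend the fields from rational arguments by continuity. Substitution is valid for simple $\xi$ by locality, and then for all $\xi$ by approximation.

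Fix $\xi\in\R^n$, let $\Theta'=\Theta^{r,\xi,v}$, and put $\xi'_\eta=(x'-x)(\tau_{r+\eta})$, which tends to $\xi$ in $L^2$. By the flow property,
\[
Y^v_{r+\eta}(\xi'_\eta)=(y'-y)(\tau_{r+\eta}),\qquad W^v_{r+\eta}(\xi'_\eta)=\E_{r+\eta}\Big[\int_{\tau_{r+\eta}}^TR(t,\Theta',v)dA+R_T(x'(T))\Big].
\]
The paths and the filtration are right-continuous. With the Lipschitz bounds, this shows that both fields are right-continuous in $r$ in probability, locally uniformly in $\xi$. Jointly measurable versions therefore exist, and ii) follows by uniform integrability.

For iii), let $\omega_t(s):=\sup_{|\theta-\Theta(t)|\leqslant s}|F_\theta(t,\theta,u(t))-F_\theta(t)|\leqslant2C_0$. The process $\Theta+\Theta_1\xi$ solves the state equation with defect $|e_1|\leqslant|\xi||\Pi\Theta_1|\,\omega_t(\delta|\Pi\Theta_1|)$ and an analogous terminal defect. Apply \eqref{est} and conditional dominated convergence.
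\end{proof}

\begin{mylem}\label{alg}
Let $\varsigma,Y$ be Lipschitz maps of a Euclidean space into itself, with $Y$ monotone and $-\varsigma$ strongly monotone. The system $\xi=\varsigma(\zeta)$, $\zeta=Y(\xi)$ has a unique solution, which is measurable in any parameters. For every pair $(\xi',\zeta')$,
\[
|\xi-\xi'|+|\zeta-\zeta'|\leqslant C\big(|\xi'-\varsigma(\zeta')|+|\zeta'-Y(\xi')|\big),
\]
where $C$ depends only on the Lipschitz and monotonicity constants.
\end{mylem}
\begin{proof}
A strongly monotone Lipschitz map has a strongly monotone Lipschitz inverse, obtained by Picard iteration. Apply this to $-\varsigma$ and then to $Y-\varsigma^{-1}$, whose unique zero is $\xi$. The estimate follows from $|\xi-\xi'|\leqslant C|Y(\xi')-\varsigma^{-1}(\xi')|$.
\end{proof}

For $\mu$-a.e.\ $(r,\omega)$ the time $t=\tau_r$ is active. For $v\in U$, Lemma \ref{alg} then defines matrices $\Delta_r(v),\Sigma_r(v)\in\R^{n\times d}$ by
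\begin{equation}\label{Delta}
\Sigma_r(v)=\sigma\big(t,x(t),y(t),z(t)+\Delta_r(v),v\big)-\sigma(t,\Theta(t),u(t)),\qquad \Delta_r(v)=\Gamma_r\Sigma_r(v).
\end{equation}
They are continuous in $v$ and bounded by $C|\sigma(t,\Theta(t),v)-\sigma(t,\Theta(t),u(t))|$. This is the counterpart of the algebraic equation in \cite{HJX2018}.

\subsection{Variational inequalities}

The next lemma shows that an error of order $\lambda$ in the state changes the right side of \eqref{dual1} only by $o(\lambda)$.

\begin{mylem}\label{lin}
Let $\dd(v_i,u)\to0$ and $\lambda_i\downarrow0$. Suppose that processes $\check\Theta_i$ and random vectors $\check x_i$ satisfy $\|\Pi(\Theta^{v_i}-\check\Theta_i)\|_2+\|x^{v_i}(T)-\check x_i\|_2=O(\lambda_i)$. Then
\[
\ip{\alpha}{\Psi(v_i)-\Psi(u)}=\E\Big[\int_0^TR(t,\check\Theta_i,v_i)\,dA+R_T(\check x_i)\Big]+o(\lambda_i).
\]
\end{mylem}
\begin{proof}
Put $\Theta_i^s=s\Theta^{v_i}+(1-s)\check\Theta_i$. By Lemma \ref{metric}, $\Pi\Theta_i^s\to\Pi\Theta$ in $L^2(ds\otimes dA\otimes d\PP)$, and $v_i=u$ outside sets whose measure tends to $0$. Hence $R_\theta(t,\Theta_i^s,v_i)=H_\theta(t,\Theta^s_i,v_i)-H_\theta(t)$ tends to $0$ in measure. Its squares are uniformly integrable by \eqref{growth} and Lemma \ref{metric}, so it tends to $0$ in $L^2$. The same applies to $\nabla R_T$. Now use \eqref{dual1}, the fundamental theorem of calculus and the Cauchy--Schwarz inequality.
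\end{proof}

For $\rho\geqslant0$, call $(u,\alpha)$ {\it $\rho$-stationary} if
\[
\liminf_{i\to\infty}\lambda_i^{-1}\big[\ip{\alpha}{\Psi(v_i)-\Psi(u)}+\rho\,\dd(v_i,u)\big]\geqslant0
\]
whenever $\lambda_i\downarrow0$ and $\dd(v_i,u)+|\Psi(v_i)-\Psi(u)|=O(\lambda_i)$. Let $\mathcal D:=[0,T]\times\Omega$ if $\sigma$ is independent of the control, and $\mathcal D:=\A^c$ otherwise.

\begin{mypro}\label{vi}
Let $(u,\alpha)$ be $\rho$-stationary and $v\in\U$. Then
\begin{equation}\label{vi1}
\E\int_0^T1_{\mathcal D}\,R(t,\Theta,v)\,dA\geqslant-\rho\,\dd(v,u).
\end{equation}
If Assumption \ref{A2} holds, then for every $r\geqslant0$, with $j:=Y_r^v(0)$,
\begin{equation}\label{vi2}
\E\Big[\max_{|\xi|\leqslant C_1|j|}W_r^v(\xi)+C_2|j|^2\Big]\geqslant-\rho\,\dd(v,u).
\end{equation}
The constants $C_1,C_2$ depend only on $c$, $C_0$ and a bound for $|\alpha|$. If $\nu$ is infinite, then $C_1=C_2=0$.
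\end{mypro}
\begin{proof}
For integrable $\varphi$, the function $s\mapsto\E\int_0^T1_{\mathcal D}1_{\{A_t\leqslant s\}}\varphi\,dA$ is absolutely continuous. Let $s$ be a point of differentiability for the three choices $\varphi=w^2$, $R(\cdot,\Theta,v)$, and the integrand of $\dd(v,u)$. Let $v_\lambda$ equal $v$ on $\mathcal D\cap\{s<A_t\leqslant s+\lambda\}$ and $u$ elsewhere. Then $\Theta$ solves the equation for $v_\lambda$ with the single defect $e_2=F(\cdot,\Theta,u)-F(\cdot,\Theta,v_\lambda)$, and
\[
\E\Big(\int_0^T|e_2|dA\Big)^2\leqslant\lambda\|e_2\|_2^2=O(\lambda^2).
\]
Thus the state, $\Psi$ and $\dd$ all change by $O(\lambda)$. Apply Lemma \ref{lin} with $\check\Theta=\Theta$, use stationarity, and integrate the resulting inequality between derivatives over $s$. This gives \eqref{vi1}.

We turn to \eqref{vi2}. Fix $\lambda\in(0,1)$, and write $\tau=\tau_r$ and $\tau'=\tau_{r+\eta}$. In Steps 1--3, $o(1)$ refers to $\eta\downarrow0$ with $\lambda$ fixed. Note that $\PP(\tau<T=\tau')=o(1)$, and that $j$ and $W_r^v(0)$ vanish on $\{\tau=T\}$.

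\smallskip
{\it Step 1: a rare event.} We construct a $[0,1]$-valued martingale $m$ equal to $\lambda$ on $[0,\tau]$, $\F_{\tau'}$-measurable vectors $\xi,\zeta$, and a predictable $Z$ vanishing outside $(\tau,\tau']\cap\A$, such that
\begin{equation}\label{coin}
\begin{gathered}
\zeta=Y^v_r(\xi),\qquad |\xi|\leqslant C_1|j|,\qquad |\zeta|\leqslant C|j|,\\
\|Z\|_2^2\leqslant C\lambda\E|j|^2,\qquad \PP(\tau<T,\ 0<m(\tau')<1)=o(1).
\end{gathered}
\end{equation}
In addition, the process
\[
\hat\Theta:=\Theta+\big((m-\lambda)\xi,\ (m-\lambda)\zeta,\ Z\big)
\]
will be adapted, and will satisfy the two differential equations for the control $u$ on $[0,\tau']$ with defects $e_1,e_2$ that contribute $o(1)$ to the expectation of \eqref{est}.

{\it Case (a).} Since $\nu$ is infinite, the law of $S_{r+\eta}-S_r$ has no atoms \cite[Theorem 27.4]{Sato}. Choose $\Omega'\in\sigma(S_{r+\eta}-S_r)$ with $\PP(\Omega')=\lambda$, and put
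\[
m(t)=\PP(\Omega'|\F_{t\wedge\tau'}),\qquad \xi=0,\qquad\zeta=j,\qquad Z=0.
\]
By Lemma \ref{clock}, $m=\lambda$ on $[0,\tau]$, and $m(\tau')=1_{\Omega'}$ on $\{\tau'<T\}$. Since $M$ is still a martingale given $S$, $m$ is orthogonal to $M$. So $(m-\lambda)j$ is absorbed into $N$. The only defect satisfies $|e_1|\leqslant C|j|1_{(\tau,\tau']}$, whose norm is $o(1)$.

{\it Case (b).} Let $\iota=(1,0,\dots,0)$ be a row vector of length $d$, and let $K>0$. For active $t>\tau$, define $\varsigma_t:\R^n\to\R^n$ by
\[
\sigma\big(t,x(t),y(t),z(t)+K\zeta\iota,u(t)\big)-\sigma(t,\Theta(t),u(t))=K\varsigma_t(\zeta)\iota .
\]
This is possible by Assumption \ref{A2}(b). We have $\varsigma_t(0)=0$, and $-\varsigma_t$ is $C_0$-Lipschitz and strongly monotone with constant $c$. By Lemma \ref{alg}, the system $\xi_t=\varsigma_t(\zeta_t)$, $\zeta_t=Y_r^v(\xi_t)$ has a predictable solution with $|(\xi_t,\zeta_t)|\leqslant C_1|j|$, where $C_1\geqslant1$ does not depend on $K$. At the remaining times $t\geqslant\tau$ put $(\xi_t,\zeta_t)=(0,j)$.

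This process need not be regular in $t$, so we let $m$ move only at times when it is close to one fixed value. Partition the ball of radius $C_1$ in $\R^{2n}$ into $n_\eta$ Borel cells of diameter at most $\eta$, and choose $K^2=n_\eta\eta^{-3}$. The {\it label} of $t$ is the cell containing $(\xi_t,\zeta_t)/|j|$, with $0/0=0$. For $s\in(r,r+\eta)$, let $O_s$ be the Lebesgue measure of those $s'\in[s,r+\eta]$ for which $\tau_{s'}$ and $\tau_s$ have the same label. For each $\omega$ and each label, the points $s$ with that label and with $O_s<\eta^2/n_\eta$ form a set of measure at most $\eta^2/n_\eta$. Summing over labels and using Fubini's theorem, we find a deterministic $s$ with
\[
\PP(O_s<\eta^2/n_\eta)\leqslant\eta.
\]
Put $(\xi,\zeta)=(\xi_{\tau_s},\zeta_{\tau_s})$ and
\[
m(t)=\lambda+K\int_0^t1_{\mathcal C}\,dM^1,\qquad Z=K1_{\mathcal C}\,\zeta\iota .
\]
Here $\mathcal C$ consists of the active times in $(\tau_s,\tau']$ with the same label as $\tau_s$, cut off when $m$ first reaches $\{0,1\}$. Then $\E_r\langle m\rangle_T\leqslant\E_rm(T)=\lambda$, which gives the bound on $Z$. On $\{\tau'<T,\ 0<m(\tau')<1\}$ we have $\langle m\rangle_T=K^2O_s$. This event therefore has probability at most $\eta+\PP(\langle m\rangle_T\geqslant1/\eta)\leqslant2\eta$. So \eqref{coin} holds.

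On $\mathcal C$ we have $|\varsigma_t(\zeta)-\xi|\leqslant C_0|\zeta-\zeta_t|+|\xi_t-\xi|\leqslant C\eta|j|$. The diffusion defect $e_1$ and the drift defect $e_2$ thus satisfy
\[
|e_1|\leqslant C|j|\big(\eta K1_{\mathcal C}+1_{(\tau,\tau']}\big),\qquad |e_2|\leqslant C\big(|j|1_{(\tau,\tau']}+|Z|\big).
\]
Their contributions are $o(1)$, because $\E_r\int K^21_{\mathcal C}\,dA\leqslant1$ and $(\int|Z|dA)^2\leqslant\eta\int|Z|^2dA$.

\smallskip
{\it Step 2: the perturbed state.} Let $\Omega_1=\{m(\tau')=1\}$. Let $v'$ equal $v$ on $(\tau',T]$ when $\Omega_1$ occurs, and $u$ otherwise. By the flow property and locality, $\Theta^{v'}$ solves the equation for $u$ on $[0,\tau']$ with the monotone Lipschitz terminal map
\[
x'\mapsto y(\tau')+\big(1_{\Omega_1}Y^v_{r+\eta}+1_{\Omega_1^c}Y^u_{r+\eta}\big)(x'-x(\tau')).
\]
Since $\zeta=Y_r^v(\xi)$, the terminal defect of $\hat\Theta$ is at most
\[
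C\lambda|j|+|(Y^v_{r+\eta}-Y^v_r)(\xi)|+C|j|1_{\{0<m(\tau')<1\}}.
\]
Lemmas \ref{stab} and \ref{fields} give $\E\|\Theta^{v'}-\hat\Theta\|_{0,\tau'}^2\leqslant C\lambda^2\E|j|^2+o(1)$. In particular,
\[
\|x^{v'}(\tau')-x(\tau')-1_{\Omega_1}\xi\|_2\leqslant C\lambda\|j\|_2+o(1).
\]
Let $\check\Theta$ equal $\Theta+(0,0,Z)$ up to $\tau'$ and $\Theta^{r+\eta,1_{\Omega_1}\xi,v'}$ afterwards. Let $\check x$ be the terminal forward value of the latter solution. We have $\|\Pi(\hat\Theta-\check\Theta)1_{[0,\tau']}\|_2=o(1)$. Applying \eqref{est} on $[\tau',T]$, we obtain
\begin{equation}\label{close}
\|\Pi(\Theta^{v'}-\check\Theta)\|_2+\|x^{v'}(T)-\check x\|_2\leqslant C\lambda\|j\|_2+o(1).
\end{equation}

\smallskip
{\it Step 3: the cost.} By locality,
\begin{equation}\label{cost}
\E\Big[\int_0^TR(t,\check\Theta,v')dA+R_T(\check x)\Big]=\E\int_\tau^{\tau'}R(t,\Theta+(0,0,Z),u)dA+\E\big[1_{\Omega_1}W^v_{r+\eta}(\xi)\big].
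\end{equation}
By \eqref{growth}, the absolute value of the first term is at most
\[
C\|w1_{(\tau,\tau']}\|_2\|Z\|_2+C\|Z\|_2^2\leqslant C_2\lambda\E|j|^2+o(1),
\]
and this term vanishes in case (a). In the second term, Lemma \ref{fields} ii) allows us to replace $W_{r+\eta}^v$ by $W_r^v$. Let $W^*$ be the maximum in \eqref{vi2}, which is $\F_\tau$-measurable and integrable. By \eqref{coin},
\[
\E[1_{\Omega_1}W^v_r(\xi)]\leqslant\E[1_{\Omega_1}W^*]=\E[m(\tau')W^*]+o(1)=\lambda\E W^*+o(1).
\]
Since $\E_r1_{\Omega_1}\leqslant\lambda$, \eqref{Wlip} also shows that \eqref{cost} has absolute value at most $C\lambda\E c_r^2+o(1)$. Finally, let $X$ be the random integral in $\dd(v,u)$. Since $\E_{r+\eta}X\to\E_rX$ in $L^1$,
\[
\dd(v',u)\leqslant\E[1_{\Omega_1}\E_{r+\eta}X]\leqslant\lambda\,\dd(v,u)+o(1).
\]

\smallskip
{\it Step 4: conclusion.} The control $v'$ does not depend on $\alpha$. Choose $\eta=\eta(\lambda)$ so small that all the terms $o(1)$ above are at most $\lambda^2$, both for $\alpha$ and for each coordinate vector in place of $\alpha$. Let $\lambda\downarrow0$. By \eqref{close}, Lemma \ref{lin} applies. For the coordinate vectors it gives $\Psi(v')-\Psi(u)=O(\lambda)$. For $\alpha$ it gives
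\[
\ip{\alpha}{\Psi(v')-\Psi(u)}\leqslant\lambda\,\E[W^*+C_2|j|^2]+o(\lambda).
\]
Stationarity now yields \eqref{vi2}.
\end{proof}

\subsection{Spike variation in operational time}

The second-order superjet of the excess function at the origin is the random set
\[
\mathcal J_r:=\Big\{P\in\R^{n\times n}\text{ symmetric}:\ \limsup_{\xi\to0}|\xi|^{-2}\big(W_r^u(\xi)-\tfrac12\ip{P\xi}{\xi}\big)\leqslant0\Big\}.
\]

\begin{mypro}\label{point}
Suppose that \eqref{vi1} holds with $\rho=0$ for all $v\in\U$. Then, $dA\otimes d\PP$-a.e.\ on $\mathcal D$,
\begin{equation}\label{SMP1}
H(t,\Theta(t),v)\geqslant H(t,\Theta(t),u(t))\qquad\text{for all }v\in U.
\end{equation}
Suppose that \eqref{vi2} holds with $\rho=0$ for all $v\in\U$ and $r\geqslant0$. Then for $\mu$-a.e.\ $(r,\omega)$, with $t=\tau_r$,
\begin{equation}\label{SMP2}
\begin{aligned}
&H\big(t,x(t),y(t),z(t)+\Delta_r(v),v\big)-H(t,\Theta(t),u(t))-\ip{H_z(t)}{\Delta_r(v)}\\
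&\qquad+\tfrac12\operatorname{tr}\big(\Sigma_r(v)^\top P\,\Sigma_r(v)\big)\geqslant0\qquad\text{for all }v\in U\text{ and all }P\in\mathcal J_r.
\end{aligned}
\end{equation}
\end{mypro}
\begin{proof}
For \eqref{SMP1}, use controls equal to a constant $v_0$ on a predictable subset of $\{\Lambda(\cdot,v_0)\leqslant K\}$ and to $u$ elsewhere. Let $K\to\infty$, let $v_0$ run through a countable dense set, and use continuity in $v$.

For \eqref{SMP2}, first apply \eqref{vi2} to controls that differ from $u$ only after $\tau_r$ and on a given event of $\F_{\tau_r}$. By locality, for every $r$ and every $v\in\U$,
\begin{equation}\label{as}
\max_{|\xi|\leqslant C_1|j|}W_r^v(\xi)+C_2|j|^2\geqslant0\qquad\text{a.s.}
\end{equation}
Now fix $v\in\U$ with $v=u$ off $\A$. Abbreviate
\[
\Delta_r=\Delta_r(v(\tau_r)),\qquad\Sigma_r=\Sigma_r(v(\tau_r)),\qquad \mathcal R_r=R\big(\tau_r,\Theta(\tau_r)+(0,0,\Delta_r),v(\tau_r)\big),
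\]
all extended by zero for $r\geqslant\ell_T$. Then $\Delta,\Sigma\in L^2(\mu)$ and $\mathcal R\in L^1(\mu)$. Fix a deterministic symmetric matrix $P$ and a constant $K$, and set
\begin{gather*}
\chi(\xi):=\tfrac12\ip{P\xi}{\xi}+K(|\xi|^2\wedge|\xi|^3),\qquad Q_r:=\mathcal R_r+\tfrac12\operatorname{tr}(\Sigma_r^\top P\Sigma_r),\\
\G:=\{(r,\omega):\ r<\ell_T,\ \ W_r^u\leqslant\chi\text{ on }\R^n,\ \ Q_r<0\}.
\end{gather*}
The set $\G$ is measurable, and its section at $r$ lies in $\F_{\tau_r}$. We prove that $\mu(\G)=0$.

Write $\tau=\tau_r$ and $\tau'=\tau_{r+\varepsilon}$. For random variables $X$ depending on $(r,\varepsilon)$, put
\[
\av{X}:=\frac1\varepsilon\int_0^\infty\E\big[1_{\{r<\ell_T\}}|X|\big]dr,
\]
and write $X\approx X'$ if $\av{X-X'}\to0$ as $\varepsilon\downarrow0$. The $dr$-integral is an upper integral, so the solutions below need not be chosen measurably in $r$. We use three facts.
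\begin{itemize}
\item[(F1)] $\av{\int_\tau^{\tau'}\varphi\,dA}\leqslant\E\int_0^T|\varphi|dA$, since $\{r:\tau_r<t\leqslant\tau_{r+\varepsilon}\}$ has measure at most $\varepsilon$.
\item[(F2)] Translation in $r$ is continuous in $L^1$ and in $L^2$ of $dr\otimes d\PP$.
\item[(F3)] Let $\beta:=\sup_{s\leqslant\varepsilon}|B_{r+s}-B_r|$. If $X$ is uniformly bounded and tends to $0$ in $\mu$-measure, then $X|\Sigma_r|^2\beta^2\approx0$. Indeed, by Lemma \ref{clock} ii) and scaling, $|\Sigma_r|^2\beta^2/\varepsilon$ is $\mu$-integrable, with a distribution that does not depend on $\varepsilon$.
\end{itemize}
Let $v^\varepsilon$ equal $v$ on $(\tau,\tau']$ and $u$ elsewhere, and let $j=Y_r^{v^\varepsilon}(0)$. Choose an $\F_\tau$-measurable maximizer $\xi_0$ in \eqref{as} for $v^\varepsilon$. Put $\Theta'=\Theta^{r,\xi_0,v^\varepsilon}$ and $\xi'=(x'-x)(\tau')$. By \eqref{as} and the flow property,
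\begin{equation}\label{start}
0\leqslant\E\Big[1_\G(r)\Big(C_2|j|^2+\int_\tau^{\tau'}R(t,\Theta',v)\,dA+W^u_{r+\varepsilon}(\xi')\Big)\Big].
\end{equation}

\smallskip
{\it Step 1: the state during the spike.} On $[\tau,\tau']$, $\Theta'$ solves the equation for $v$ with terminal map $y(\tau')+Y^u_{r+\varepsilon}(\cdot-x(\tau'))$. For a.e.\ $r$ we have $\Sigma_r\in L^2(\PP)$, and we compare $\Theta'$ with
\[
\hat\Theta:=\Theta+\big(\Sigma_r(M-M_\tau),\ \Delta_r(M-M_\tau),\ \Delta_r1_\A\big).
\]
By \eqref{Delta}, the diffusion defect at an active time $\tau_s$ satisfies
\[
|e_1|\leqslant C\big(|\Sigma_s-\Sigma_r|+|\Delta_s-\Delta_r|+|\Sigma_r|\beta\big).
\]
So $\int|e_1|^2dA\approx0$ by (F2) and (F3). The drift defect satisfies $|e_2|\leqslant C(w+|\Sigma_r|)1_\A+C|\Sigma_r|\beta$. Hence, by (F1) and (F3),
\[
\Big(\int_\tau^{\tau'}|e_2|dA\Big)^2\leqslant C\varepsilon\int_\tau^{\tau'}(w^2+|\Sigma_r|^2)d\ell+C(A_{\tau'}-A_\tau)^2|\Sigma_r|^2\beta^2\approx0.
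\]
Put $\hat\xi:=\Sigma_r(M_{\tau'}-M_\tau)$ and $o_r(\delta):=\sup_{0<|\xi|\leqslant\delta}|Y^u_r(\xi)-\Gamma_r\xi|/|\xi|$. For every $\delta>0$, the terminal defect satisfies
\[
|e_3|=|Y^u_{r+\varepsilon}(\hat\xi)-\Gamma_r\hat\xi|\leqslant\big(o_{r+\varepsilon}(\delta)+C1_{\{|\hat\xi|>\delta\}}+|\Gamma_{r+\varepsilon}-\Gamma_r|\big)|\Sigma_r|\beta.
\]
The bracket is bounded. By (F2), used on bounded $r$-intervals, it tends to $o_r(\delta)$ in $\mu$-measure. Moreover $o_r(\delta)\downarrow0$ as $\delta\downarrow0$, by Lemma \ref{fields} iii). So (F3) gives $|e_3|^2\approx0$.

Apply \eqref{est} first to the solution started at $x(\tau)$. Since $\hat y(\tau)=y(\tau)$, this gives $|j|^2\approx0$, and hence $|\xi_0|^2\approx0$. Applying it next to $\Theta'$, we obtain
\begin{equation}\label{spike}
|j|^2\approx0,\qquad\|\Theta'-\hat\Theta\|^2_{\tau,\tau'}\approx0,\qquad|\xi'-\hat\xi|^2\approx0.
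\end{equation}

\smallskip
{\it Step 2: the running term.} Let $\Theta^\sharp(t)=\Theta(t)+(0,0,\Delta_{\ell_t}1_\A(t))$. By \eqref{spike}, (F2) and (F3), $\int_\tau^{\tau'}|\Pi(\Theta'-\Theta^\sharp)|^2dA\approx0$. Also $R(t,\Theta^\sharp,v)=0$ off $\A$. Using \eqref{growth}, (F1) and the Cauchy--Schwarz inequality, and then (F2), we get
\begin{equation}\label{run}
\int_\tau^{\tau'}R(t,\Theta',v)\,dA\approx\int_\tau^{\tau'}R(t,\Theta^\sharp,v)\,dA=\int_r^{r+\varepsilon}\mathcal R_s\,ds\approx\varepsilon\mathcal R_r.
\end{equation}

\smallskip
{\it Step 3: spikes ending outside $\G$.} Let $I:=1_\G(r)1_{\G^c}(r+\varepsilon)$, which is $\F_{\tau'}$-measurable. By (F2), $I\to0$ in $\mu$-measure. So $I|\xi'|^2\approx0$ by (F3) and \eqref{spike}. The control after $\tau'$ is $u$, and \eqref{est} gives
\[
ID^2\approx0,\qquad D:=\|\Theta'-\Theta\|_{\tau',T}.
\]
Let $\hat r$ be the first of $r+\varepsilon,r+2\varepsilon,\dots$ for which $(\hat r,\omega)\in\G$ or $\hat r\geqslant\ell_T$. Then $\{\hat r=s\}\in\F_{\tau_s}$ for each possible value $s$. The flow and tower properties give
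\[
\E[IW^u_{r+\varepsilon}(\xi')]=\E\Big[I\Big(\int_{\tau'}^{\tau_{\hat r}}R(t,\Theta',u)\,dA+W^u_{\hat r}\big((x'-x)(\tau_{\hat r})\big)\Big)\Big].
\]
If $\hat r<\ell_T$, then $W^u_{\hat r}\leqslant\chi\leqslant C|\cdot|^2$. Otherwise the last term equals $R_T(x'(T))$. By \eqref{growth},
\[
\E[IW^u_{r+\varepsilon}(\xi')]\leqslant C\,\E[I(D^2+DV)],\qquad V^2:=\int_{\tau'}^{\tau_{\hat r}}w^2dA+\bar w^21_{\{\hat r\geqslant\ell_T\}}.
\]
Fix $\omega$ and $s\in[0,\varepsilon)$, and let $r$ run through those points of $\{s,s+\varepsilon,\dots\}$ with $(r,\omega)\in\G$. The corresponding intervals $(\tau_{r+\varepsilon},\tau_{\hat r}]$ are disjoint, and only the last of these points can have $\hat r\geqslant\ell_T$. Summing over these points and averaging over $s$ gives
\[
\av{IV^2}\leqslant\|w\|_2^2+\|\bar w\|_2^2.
\]
By the Cauchy--Schwarz inequality, $I(D^2+DV)\approx0$.

\smallskip
{\it Step 4: spikes ending in $\G$.} If $(r+\varepsilon,\omega)\in\G$, then $W^u_{r+\varepsilon}(\xi')\leqslant\chi(\xi')$ and $\hat\xi=\tilde\xi:=\Sigma_r(B_{r+\varepsilon}-B_r)$. We have $|\chi(\xi)-\chi(\xi')|\leqslant C(|\xi|+|\xi'|)|\xi-\xi'|$. So \eqref{spike} and (F3) give
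\[
1_\G(r)1_\G(r+\varepsilon)\chi(\xi')\approx1_\G(r)\chi(\tilde\xi)\approx\tfrac121_\G(r)\ip{P\tilde\xi}{\tilde\xi}.
\]
Moreover $\E_r\ip{P\tilde\xi}{\tilde\xi}=\varepsilon\operatorname{tr}(\Sigma_r^\top P\Sigma_r)$.

Insert \eqref{spike}, \eqref{run} and the bounds of Steps 3 and 4 into \eqref{start}. Divide by $\varepsilon$, integrate in $r$, and let $\varepsilon\downarrow0$. The result is $\int_\G Q\,d\mu\geqslant0$. Since $Q<0$ on $\G$, we conclude that $\mu(\G)=0$.

Finally, discard the union of these null sets over rational $P$, integer $K$, and the following countable family of controls: $v=v_0$ on $\A\cap\{\Lambda(\cdot,v_0)\leqslant K'\}$ and $v=u$ elsewhere, with $K'$ an integer and $v_0$ in a countable dense subset of $U$. At a.e.\ remaining point, let $P\in\mathcal J_r$, and let $P'$ be rational with $P'-P$ positive definite. Then $W^u_r(\xi)\leqslant\frac12\ip{P'\xi}{\xi}$ near $0$. By \eqref{Wlip}, the bound $W_r^u\leqslant\chi$ holds on $\R^n$ for $P'$ and some $K$. So the inequality in \eqref{SMP2} holds for $P'$ and every $v_0$. Let $P'\to P$ and use continuity in $v$.
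\end{proof}

We can now state the main result.

\begin{mythm}\label{main}
Let Assumption \ref{A1} hold, let $u$ be locally optimal, and let $(p,q,k)$ solve \eqref{adj} with $\alpha=(1,0,\gamma_y(y(0)))$.

i) Condition \eqref{SMP1} holds $dt\otimes d\PP$-a.e.\ on the inactive set $\A^c$. If $\sigma$ is independent of the control, it holds $(dt+d\ell)\otimes d\PP$-a.e.

ii) If Assumption \ref{A2} also holds, in particular if $d=1$ or $\kappa=0$, then \eqref{SMP2} holds $\mu$-a.e., that is, at $d\ell\otimes d\PP$-almost every time.
\end{mythm}
\begin{proof}
The cost is a $C^1$ function of $\Psi$, with gradient $\alpha$ at $\Psi(u)$. So $(u,\alpha)$ is $0$-stationary, and Propositions \ref{vi} and \ref{point} apply.
\end{proof}

\subsection{The second-order adjoint process}

For $n=1$ one may take $P=\limsup_{\xi\to0}2W_r^u(\xi)/\xi^2$ in \eqref{SMP2} whenever this number is finite. For smooth data the natural candidate is the symmetric matrix $P_r$ given by
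\begin{equation}\label{P}
\ip{P_r\xi}{\xi}:=\E_r\Big[\ip{\Phi_{xx}(x(T))x_1(T)\xi}{x_1(T)\xi}+\int_{\tau_r}^T\ip{H_{\theta\theta}(t)\Theta_1(t)\xi}{\Theta_1(t)\xi}\,dA_t\Big].
\end{equation}
This is the forward-backward analogue of the representation formula for Peng's second-order adjoint process.

Let $\mathcal L>0$ be a constant such that $|y'(t)-y(t)|\leqslant\mathcal L|x'(t)-x(t)|$ along every solution $\Theta'=\Theta^{r,\xi,u}$. Such a constant exists by Lemma \ref{stab} and the flow property.

\begin{mypro}\label{second}
Let $F,g,\phi,h,G_1$ be $C^2$ in the state, with bounded second derivatives. Fix $r$, and assume one of the following.

(1) $F$ and $\phi$ are affine in the state. Their coefficients may depend on $(t,\omega,v)$ and on $\omega$, respectively.

(2) $F=F^0(t,x,y,v)+F^1(t,v)z$, and the operator norm of $\sigma_z$ is at most $1/(12\mathcal L)$.

(3) For some $m>4$, a finite random variable $K_r$, and all $\xi\in\R^n$, the difference $\bar\Theta=\Theta^{r,\xi,u}-\Theta$ satisfies $\E_r[|\bar x(T)|^m+\int_{\tau_r}^T|\Pi\bar\Theta|^mdA]\leqslant K_r|\xi|^m$.

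Then $P_r$ is well defined, and a.s.\ $W^u_r(\xi)=\frac12\ip{P_r\xi}{\xi}+o(|\xi|^2)$. Thus $P_r$ is the least element of $\mathcal J_r$.
\end{mypro}
\begin{proof}
Let $\Pi'\theta$ be $0$, $(\vartheta x,\vartheta y,0)$ or $\Pi\theta$ in cases (1), (2), (3), respectively. We first show that in case (2) the bound in (3) holds with $m=5$ and with $\Pi'$ in place of $\Pi$.

The process $V=2\mathcal L^2|\bar x|^6-|\bar x|^4|\bar y|^2$ lies between $\mathcal L^2|\bar x|^6$ and $2\mathcal L^2|\bar x|^6$. Let $\bar\sigma$ be the difference of the diffusion terms. In It\^o's formula for $V$, the bracket of the orthogonal martingale enters with a negative sign. The other finite variation terms are at most
\[
|\bar x|^4\big(30\mathcal L^2|\bar\sigma|^2+8\mathcal L|\bar\sigma||\bar z|-|\bar z|^2\big)d\ell+C|\bar x|^5(|\bar x|+|\bar z|)\,dA.
\]
We have $\mathcal L|\bar\sigma|\leqslant|\bar z|/12+C|\bar x|$ and $\frac{30}{144}+\frac8{12}<1$. By Young's inequality, the last display is at most $C|\bar x|^6dA$. Hence, with $E_t=e^{-C'(A_t-A_{\tau_r})}$ and $C'$ large, $E_tV_t+\int_{\tau_r}^tE|\bar x|^6dA$ is a nonnegative local supermartingale. It follows that
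\[
\E_r\Big[E_T|\bar x(T)|^6+\int_{\tau_r}^TE|\bar x|^6dA\Big]\leqslant C|\xi|^6.
\]
H\"older's inequality and Lemma \ref{clock} ii) remove the weight and give the fifth-moment bound.

Write $|\cdot|_m$ for the $L^m(dA\otimes d\PP)$ norm on $[\tau_r,T]$, conditional on $\F_{\tau_r}$. In all three cases we now have $|\Pi'\bar\Theta|_m=O(|\xi|)$ for some $m>4$. By \eqref{diff} and Fatou's lemma, the same holds for $\Pi'\Theta_1\xi$. Put $e=\bar\Theta-\Theta_1\xi$. Then $|\Pi e|_2=o(|\xi|)$ by \eqref{diff}, and interpolation gives $|\Pi'e|_4=o(|\xi|)$. The Hessian of $g$ is bounded. That of $\ip{\Xi}{F}$ is bounded by $C|\Pi\Xi|$ and acts only on $\Pi'\theta$. Therefore
\begin{align*}
&\E_r\int_{\tau_r}^T\big|R(t,\Theta+\bar\Theta,u)-R(t,\Theta+\Theta_1\xi,u)\big|dA\\
&\quad\leqslant C\big(|\Pi\bar\Theta|_2+|\Pi\Theta_1\xi|_2\big)|\Pi e|_2+C|\Pi\Xi|_2\big(|\Pi'\bar\Theta|_4+|\Pi'\Theta_1\xi|_4\big)|\Pi'e|_4=o(|\xi|^2).
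\end{align*}
Next, by Taylor's formula,
\[
\sup_{0<|\xi|\leqslant\delta}|\xi|^{-2}\big|R(t,\Theta+\Theta_1\xi,u)-\tfrac12\ip{H_{\theta\theta}(t)\Theta_1\xi}{\Theta_1\xi}\big|
\]
decreases to $0$ with $\delta$. It is dominated by $C(|\Pi\Theta_1|^2+|\Pi\Xi||\Pi'\Theta_1|^2)$, which is conditionally integrable. The terminal term is estimated in the same way, with $|p(T)|$ in place of $|\Pi\Xi|$. All these bounds hold a.s.\ simultaneously for rational $\xi$. The expansion extends to all $\xi$ by continuity.
\end{proof}

Case (2) contains systems with strong nonlinear coupling through the drift. Let $n=d=1$ and $\sigma=\sigma_0(t,v)-\epsilon z$ on $\A$, with $\epsilon>0$. Let $(-f,b)$ be independent of $z$ and satisfy \eqref{mono} in $(x,y)$ with constant $c'$. Let $C'$ be a Lipschitz constant of $f$ and $\phi$. It\^o's formula for $\bar y^2$ and for $\bar x\bar y$ gives
\[
\bar y(t)^2\leqslant\E\Big[\bar y(T)^2+2C'\int_t^T\vartheta(\bar x^2+\bar y^2)dA\Big|\F_t\Big]\leqslant\max(C',2C'/c')\,\bar x(t)\bar y(t).
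\]
So $\mathcal L$ can be chosen independently of $\epsilon$, and (2) holds for small $\epsilon$.

\section{Stochastic maximum principle with state constraints}

We now minimize $J$ subject to
\begin{equation}\label{con}
\E G_1(x^v(T))=0,\qquad G_0(y^v(0))=0.
\end{equation}
Local optimality is understood among the controls satisfying \eqref{con}. We use Ekeland's variational principle \cite{Ek1974} in the following form.

\begin{mylem}\label{ek}
Let $\mathcal K\geqslant0$ be continuous on a complete metric space with metric $\dd$, and let $\mathcal K(u)\leqslant\rho^2$ with $\rho>0$. Then some $u_\rho$ with $\dd(u_\rho,u)\leqslant\rho$ minimizes $\mathcal K+\rho\,\dd(\cdot,u_\rho)$.
\end{mylem}

The inequalities of Proposition \ref{vi} are stable under $L^2$ convergence. We can therefore pass to the limit in Ekeland's principle before any second-order quantity appears.

\begin{mypro}\label{vicon}
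Let $u$ be locally optimal under \eqref{con}. There is a unit vector $\psi=(\psi_0,\psi_1,\psi_2)$ with $\psi_0\geqslant0$ such that, for
\begin{equation}\label{alpha}
\alpha=\big(\psi_0,\ \psi_1,\ \psi_0\gamma_y(y(0))+G_{0y}(y(0))^\top\psi_2\big),
\end{equation}
inequality \eqref{vi1} holds with $\rho=0$ for all $v\in\U$. Under Assumption \ref{A2}, so does \eqref{vi2}, for all $r$.
\end{mypro}
\begin{proof}
On a closed ball where $u$ is optimal, define
\[
J_\rho(v):=\Big\{\big[(J(v)-J(u)+\rho^2)^+\big]^2+|\E G_1(x^v(T))|^2+|G_0(y^v(0))|^2\Big\}^{1/2}.
\]
This function is strictly positive, it is continuous by Lemma \ref{metric}, and $J_\rho(u)=\rho^2$. Lemma \ref{ek} gives a control $u_\rho$, which is interior to the ball for small $\rho$. As a function of $\Psi(v)$, $J_\rho$ is differentiable at $\Psi(u_\rho)$. Its gradient $\alpha^\rho$ has the form \eqref{alpha}, with $y^{u_\rho}(0)$ in place of $y(0)$ and with the unit vector
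\[
\psi^\rho=J_\rho(u_\rho)^{-1}\big((J(u_\rho)-J(u)+\rho^2)^+,\ \E G_1(x^{u_\rho}(T)),\ G_0(y^{u_\rho}(0))\big).
\]
Hence $(u_\rho,\alpha^\rho)$ is $\rho$-stationary, and Proposition \ref{vi} applies to it with constants independent of $\rho$. Mark the objects built from this pair with a superscript $\rho$. Choose a sequence $\rho\downarrow0$ along which $\psi^\rho\to\psi$.

By Lemma \ref{metric}, $\E\|\Theta^\rho-\Theta\|_{0,T}^2\to0$, and so $\alpha^\rho\to\alpha$. The derivatives $F_\theta$ and $\phi_x$ along $(\Theta^\rho,u_\rho)$ converge boundedly in measure. The derivatives $g_\theta,h_x,G_{1x}$ converge in $L^2$, by uniform integrability. So $\Xi$ solves the adjoint equation of $(u_\rho,\alpha^\rho)$ with defects tending to $0$ in $L^2$, and \eqref{est} gives $\E\|\Xi^\rho-\Xi\|^2_{0,T}\to0$. It follows that $R^\rho(\cdot,\Theta^\rho,v)\to R(\cdot,\Theta,v)$ in $L^1$, which yields \eqref{vi1}.

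Fix $r$ and $v$. By \eqref{est} and \eqref{dual2}, $j^\rho\to j$ in $L^2$, and $W_r^{v,\rho}(\xi)\to W_r^v(\xi)$ in $L^1$ for each $\xi$. Also $c_r^\rho\to c_r$ in $L^2$. By \eqref{Wlip}, the excess functions converge locally uniformly in probability, and the maxima in \eqref{vi2} are uniformly integrable. The maxima therefore converge in $L^1$, which yields \eqref{vi2}.
\end{proof}

\begin{mythm}\label{constr}
Let Assumption \ref{A1} hold, and let $u$ be locally optimal under \eqref{con}. There is a unit vector $\psi$ with $\psi_0\geqslant0$ such that, with $\alpha$ given by \eqref{alpha}, condition \eqref{SMP1} holds $dA\otimes d\PP$-a.e.\ on $\mathcal D$. If Assumption \ref{A2} also holds, then \eqref{SMP2} holds $\mu$-a.e.\ with the same $\psi$.
\end{mythm}
\begin{proof}
Combine Propositions \ref{vicon} and \ref{point}.
\end{proof}

Proposition \ref{second} was proved for arbitrary $\alpha$, so it applies here too. For an infinite L\'evy measure we also obtain a global statement.

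\begin{mythm}\label{global}
Let Assumption \ref{A1} hold, let $\nu$ be infinite, and let $u$ be locally optimal, with or without \eqref{con}. Let $\alpha$ be as in Proposition \ref{vicon} or Theorem \ref{main}, respectively. Then for every $r\geqslant0$, the control $u$ minimizes
\[
\E_r\Big[\alpha_0\int_{\tau_r}^Tg(t,\Theta^{r,0,v},v)\,dA+h^\alpha(x^{r,0,v}(T))\Big]-\ip{p(\tau_r)}{y^{r,0,v}(\tau_r)}
\]
over all $v\in\U$, in the almost sure order. If moreover $a=0$, $\alpha_0>0$, $\gamma$ is convex and $G_0$ is affine, then $u$ is globally optimal.
\end{mythm}
\begin{proof}
Here $C_1=C_2=0$, so \eqref{as} reads $W_r^v(0)\geqslant0$. By \eqref{dual2}, this is the first assertion. If $a=0$, then $\tau_0=0$. Under the further hypotheses, every feasible $v$ satisfies
\[
\alpha_0(J(v)-J(u))\geqslant\ip{\alpha}{\Psi(v)-\Psi(u)}=W_0^v(0)\geqslant0.\qedhere
\]
\end{proof}

\begin{myrem}
The first assertion is false for Brownian motion. Take $S_r=r$, $a=0$, $T=1$, $n=d=1$, $U=\{0,1\}$, $x_0=0$, and $b=-y$, $\sigma=-z$, $f=x+v$, $\phi(x)=x$. Then $\tilde y=y^v-x^v$ satisfies $d\tilde y=(\tilde y-v)dt+2z^vdB$ and $\tilde y(1)=0$, so $\tilde y\geqslant0$. Gronwall's inequality gives $\E\tilde y(t)^2\leqslant e^2(y^v(0)^2+4\E\int_0^1|z^v|^2dt)$. Hence
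\[
J(v):=\E\int_0^1\big(v-10\tilde y^2+40e^2|z^v|^2\big)dt+10e^2y^v(0)^2\geqslant0=J(0).
\]
So $u=0$ is optimal, and its adjoint process is zero. But for $v\equiv1$ we have $W_0^v(0)=1-10\int_0^1(1-e^{-s})^2ds<0$.
\end{myrem}

\section{Application to cash management with controlled volatility}

We extend the bear market model of \cite[Section 5]{HSZ}. The agent's decision now also affects the volatility of the cash flow, and it is restricted to a compact set $U\subset\R$, for instance a finite menu:
\[
\left\{\begin{aligned}
dx^v&=(-m_1x^v-n_1y^v+c_1v)\,dt+(c_3v-n_2z^v)\,dM,\\
-dy^v&=(-m_1y^v+m_2x^v+c_2v)\,dt-z^vdM-dN^v,\\
x^v(0)&=x_0,\qquad y^v(T)=a_0x^v(T).
\end{aligned}\right.
\]
Here $n=d=1$, $m_2,n_1,n_2>0$ and $a_0\geqslant0$. For a bounded Borel target $l(t)$ and $c_4\geqslant0$, let
\[
J(v)=\frac12\E\Big[\int_0^T(v-l)^2\,d(t+\ell)+c_4x^v(T)^2\Big]-y^v(0).
\]
Assumptions \ref{A1} and \ref{A2} hold, with $\vartheta\equiv1$ if $\kappa>0$ and $\vartheta=1_{\A^c}$ if $\kappa=0$. In particular, inverse stable clocks are allowed.

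Let $\Gamma(\cdot)\geqslant0$ solve $\Gamma'=n_1\Gamma^2+2m_1\Gamma-m_2$ with $\Gamma(T)=a_0$, and put
\[
P(t):=c_4\exp\Big(-2\int_t^T(m_1+n_1\Gamma)ds\Big),\qquad \pi(t):=\frac{c_3^2P(t)}{(1+n_2\Gamma(t))^2}.
\]
The variational equation is solved by $x_1'=-(m_1+n_1\Gamma)x_1$, $y_1=\Gamma x_1$ and $z_1=0$. Thus $\Gamma_r=\Gamma(\tau_r)$, $P_r=P(\tau_r)$, and $\Sigma_r(v)=c_3(v-u)/(1+n_2\Gamma)$. Apply Theorem \ref{main} and Proposition \ref{second}(1). At almost every inactive time, an optimal $u(t)$ is a point of $U$ nearest to $l-c_1q+c_2p$. At almost every active time, it minimizes
\[
v\mapsto\frac{1+\kappa}2(v-l)^2+\big(\kappa(c_1q-c_2p)+c_3k\big)v+\frac\pi2(v-u(t))^2 .
\]

Suppose now that the decision affects only the volatility, so $c_1=c_2=0$. Substitution in the state and adjoint equations gives $y=\Gamma x$, $q=Px-\Gamma p$, and $c_3k=\pi u$ on $\A$. The necessary conditions become
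\begin{equation}\label{rule}
u(t)\in\operatorname*{arg\,min}_{v\in U}(v-l)^2\ \text{ off }\A,\qquad u(t)\in\operatorname*{arg\,min}_{v\in U}\big[(1+\kappa)(v-l)^2+\pi v^2\big]\ \text{ on }\A.
\end{equation}
They are also sufficient. Indeed, $y^v=\Gamma x^v$ for every control, and It\^o's formula for $P(x^v)^2$ gives
\[
J(v)=\tfrac12P(0)x_0^2-\Gamma(0)x_0+\tfrac12\E\int_0^T1_{\A^c}(v-l)^2dt+\tfrac12\E\int_0^T\big[(1+\kappa)(v-l)^2+\pi v^2\big]d\ell.
\]
For $U=\{0,1\}$, rule \eqref{rule} tells the agent to invest in an active market when $(1+\kappa)(2l-1)>\pi$. If this quantity lies strictly between $\pi$ and $2\pi$, the optimal decision $u=1$ does not minimize $H$. The second-order term therefore cannot be dropped.

\section{Concluding remarks}

We have obtained a maximum principle with controlled diffusion term and non-convex control domain for strongly monotone FBSDEs driven by sub-diffusion. It covers every strictly increasing subordinator when the noise is one-dimensional, and every noise dimension when the L\'evy measure is infinite.

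Two limitations remain. First, for finite $\nu$ and $d\geqslant2$ we have not proved \eqref{SMP2} without Assumption \ref{A2}(b). Second, \eqref{SMP2} gives no information where $\mathcal J_r$ is empty, and this does occur for $C^1$ data. For example, take in Section 5 the values $x_0=c_1=c_2=0$, $l=0\in U$, and the terminal cost $|x|^{3/2}$. Then $u=0$ is optimal, and $W_r^u(\xi)$ is a positive multiple of $|\xi|^{3/2}$. It would be useful to identify further classes of smooth systems, nonlinear in $z$, for which $\mathcal J_r$ is nonempty. Degenerate monotonicity and partial information are other natural directions.

\end{document}
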